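# A determinant proof of the Mhaskar–Micchelli bound for approximation by neural networks

Claude

*Autonomous unpublished manuscript*

Let $f$ be a periodic function of $s$ variables with an absolutely convergent Fourier series, and let $\phi$ be a square integrable periodic activation function with nonzero first Fourier coefficient. Mhaskar and Micchelli estimated, independently of $s$, the mean square error with which $f$ can be approximated by a network of $2nN$ neurons. We give a short proof of their theorem, using only Parseval's identity and the expansion of one determinant. The proof also shows that $nN$ neurons suffice.

## 1. Introduction

A neural network with one hidden layer evaluates a sum $\sum_j a_j\phi(\mathbf w_j\cdot\mathbf x+b_j)$, where $\mathbf x\in\mathbf R^s$. Each term is a *neuron*, and $\phi$ is the *activation function*. The parameters $a_j$, $\mathbf w_j$, and $b_j$ are the *coefficients*, *weights*, and *thresholds*. One wishes to know how fast the error in approximating a target function $f$ decreases as neurons are added. For sigmoidal $\phi$, Barron [1] showed that an integrability condition on the Fourier transform of $f$ gives a rate that does not depend on $s$.

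Mhaskar and Micchelli [2, Theorem 2.1] proved a result of this kind for general periodic activation functions. They approximate $f$ by $n$ exponentials and replace each exponential by a network of $2N$ neurons. The cost of the replacement is measured by the best approximation of $\phi$ with $N$ *arbitrary* frequencies.

The replacement is the difficult step. In [2], it begins with the existence of a positive quadrature formula, obtained from the closedness of a convex hull and Carathéodory's theorem. The function $e^{it}$ is then written as an integral of translates of a truncation of $\phi$. This integral is discretized, and finally the truncation is exchanged for $\phi$.

Two shorter arguments are known for related statements. Equally spaced thresholds give a bound in terms of approximation of $\phi$ by trigonometric polynomials of a given *degree* (see [3] and [4, Section 2.2]). Independent sampling of the neurons gives Barron's rate, with a constant that grows with the size of $\phi$ relative to the Fourier coefficient used [5, Theorem 3]. Neither argument yields the theorem of [2], as an example in Section 2 shows. There are also recent random constructions of positive quadrature formulas [6], but they require considerably more work than Carathéodory's theorem.

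In this paper, we write down the replacement network as a determinant. Its first row consists of translates of $\phi$, and its other rows are the exponentials that are to be removed. These frequencies vanish because a determinant with two equal rows is zero. The multipliers of all the other frequencies have the same mean square over the thresholds, so one averaging finishes the argument. No convexity, existence theorem for quadrature, or integral representation is needed.

The reduction to a single exponential is that of [2], and our treatment of $f$ is the standard thresholding form of an estimate usually attributed to Stechkin (see [7]). The idea of averaging against a squared determinant is due to Ermakov and Zolotukhin [8], who introduced it for Monte Carlo integration. The mean value of (3.3) below is essentially their variance formula, of which Belhadji [9, Theorem 3] gave a kernel version. Our contribution is to apply this idea to the theorem of [2], in a form in which both the error and the coefficients are estimated by counting the terms of a determinant. No result from these papers is assumed.

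Section 2 contains the statements, and Section 3 the proofs.

## 2. Main results

We use the notation of [2]. Let $Q^s:=[-\pi,\pi]^s$. For a measurable function $f$ that is $2\pi$-periodic in each of $s$ variables, we write

$$\|f\|_s^2:=\frac1{(2\pi)^s}\int_{Q^s}|f(\mathbf x)|^2\,d\mathbf x,\qquad \hat f(\mathbf k):=\frac1{(2\pi)^s}\int_{Q^s}f(\mathbf x)e^{-i\mathbf k\cdot\mathbf x}\,d\mathbf x. \tag{2.1}$$

The subscript counts variables, so $\|\cdot\|_1$ is also a mean square norm. The real-valued functions with $\|f\|_s<\infty$ form the class $L^2_s$. Its subclass $SF_s$ is defined by the condition

$$\|f\|_{SF,s}:=\sum_{\mathbf k\in\mathbf Z^s}|\hat f(\mathbf k)|<\infty. \tag{2.2}$$

For $\phi\in L^2_1$, the class of networks with $m$ neurons is

$$\Pi_{\phi,m,s}:=\Big\{\sum_{j=1}^m a_j\phi(\mathbf w_j\cdot\mathbf x+b_j):\ a_j,b_j\in\mathbf R,\ \mathbf w_j\in\mathbf Z^s\Big\}, \tag{2.3}$$

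and $E_{\phi,m,s}(f)$ is the distance from $f$ to this class in the norm $\|\cdot\|_s$.

Let $\epsilon_{N,1}(\phi)$ be the distance from $\phi$ to the trigonometric polynomials with at most $N$ frequencies. Since $\hat\phi(k)\to0$, we may choose a set $\Lambda$ of $N$ integers at which $|\hat\phi|$ is largest. By Parseval's identity,

$$\epsilon_{N,1}(\phi)^2=\sum_{k\notin\Lambda}|\hat\phi(k)|^2. \tag{2.4}$$

**Theorem 2.1** *Let $s\ge1$ and $f\in SF_s$. There are numbers $\delta_n\in(0,2]$, depending only on $f$ and tending to $0$, with the following property. For every $\phi\in L_1^2$ with $\hat\phi(1)\ne0$ and all integers $n,N\ge1$, some network $g\in\Pi_{\phi,nN,s}$ satisfies*

$$\|f-g\|_s\le\left\{\frac{\delta_n}{\sqrt{n+1}}+\frac{2\epsilon_{N,1}(\phi)}{|\hat\phi(1)|}\right\}\|f\|_{SF,s}. \tag{2.5}$$

*The coefficients $a_j$ of $g$ are bounded independently of $n$ and $N$. In fact,*

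$$\Big(\sum_j a_j^2\Big)^{1/2}\le\frac{2\|f\|_s}{|\hat\phi(1)|}. \tag{2.6}$$

Since $\Pi_{\phi,nN,s}\subseteq\Pi_{\phi,2nN,s}$, the right-hand side of (2.5) bounds $E_{\phi,2nN,s}(f)$. Thus Theorem 2.1 contains all the assertions of [2, Theorem 2.1], with the same hypotheses and constants and half as many neurons.

**Example: An activation function with two harmonics**

Let $\phi(t)=\cos t+A\cos qt$, where $A>0$ and $q\ge2$ is an integer. Then $\epsilon_{4,1}(\phi)=0$, so $4n$ neurons give an error of at most $\delta_n(n+1)^{-1/2}\|f\|_{SF,s}$, whatever the values of $A$ and $q$.

The two shorter arguments mentioned in the introduction do not give this uniformity. The bound from independent sampling contains the factor $\|\phi\|_1/|\hat\phi(1)|=\sqrt{2(1+A^2)}$. If instead the thresholds are multiples of $2\pi/M$, take $q=M+1$. The $q$th Fourier coefficient of any sum $\sum_j c_j\phi(t+b_j)$ is then $A$ times its first, so the sum stays at distance at least $A/\sqrt{1+A^2}$ from $e^{it}$.

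The construction in [2] also bounds the *sum* of the absolute values of the coefficients, although this is not stated in the theorem there. For completeness, we show that determinants give such a bound as well, with the original number of neurons. This supplement is not used in proving Theorem 2.1.

**Proposition 2.2** *Under the hypotheses of Theorem 2.1, some $g\in\Pi_{\phi,2nN,s}$ satisfies (2.5) with $\sqrt2\,\epsilon_{N,1}(\phi)$ in place of $2\epsilon_{N,1}(\phi)$, and has $\sum_j|a_j|\le\sqrt2\,\|f\|_{SF,s}/|\hat\phi(1)|$.*

## 3. Proofs

We first approximate a single exponential.

**Lemma 3.1** *Let $\phi\in L^2_1$ and $N\ge1$. There are $b_1,\dots,b_N\in\mathbf R$ and $c_1,\dots,c_N\in\mathbf C$ such that*

$$\Big\|\hat\phi(1)e^{it}-\sum_{j=1}^Nc_j\phi(t+b_j)\Big\|_1\le2\epsilon_{N,1}(\phi),\qquad\sum_{j=1}^N|c_j|^2\le4. \tag{3.1}$$

**Proof** Write $\epsilon:=\epsilon_{N,1}(\phi)$, and let $\Lambda$ be as in (2.4). If $1\notin\Lambda$, then $|\hat\phi(1)|\le\epsilon$, and we take every $c_j=0$. Otherwise, write $\Lambda=\{1,k_2,\dots,k_N\}$. For $\mathbf b\in Q^N$, put

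$$D_{\mathbf b}(t):=\det\begin{pmatrix}\phi(t+b_1)&\cdots&\phi(t+b_N)\\ e^{ik_2b_1}&\cdots&e^{ik_2b_N}\\ \vdots&&\vdots\\ e^{ik_Nb_1}&\cdots&e^{ik_Nb_N}\end{pmatrix}=\sum_{j=1}^NC_j(\mathbf b)\,\phi(t+b_j), \tag{3.2}$$

where the $C_j$ are the cofactors of the first row ($C_1=1$ if $N=1$). The $k$th Fourier coefficient of $D_{\mathbf b}$ is $\hat\phi(k)\Delta_k(\mathbf b)$, where $\Delta_k$ is the same determinant with first row $(e^{ikb_1},\dots,e^{ikb_N})$.

If $k\in\{k_2,\dots,k_N\}$, two rows coincide and $\Delta_k=0$. For every other $k$, including $k=1$, the determinant $\Delta_k$ is a sum of $N!$ orthonormal functions $\pm e^{i\mathbf m\cdot\mathbf b}$, one for each permutation $\mathbf m$ of $(k,k_2,\dots,k_N)$. Hence $|\Delta_k|^2$ has mean value $N!$ on $Q^N$. For the same reason, each $|C_j|^2$ has mean value $(N-1)!$. By Parseval's identity,

$$R(\mathbf b):=\big\|D_{\mathbf b}(t)-\hat\phi(1)\Delta_1(\mathbf b)e^{it}\big\|_1^2=\sum_{k\notin\Lambda}|\hat\phi(k)|^2|\Delta_k(\mathbf b)|^2, \tag{3.3}$$

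so $R$ has mean value $N!\,\epsilon^2$. Consequently, some $\mathbf b$ satisfies

$$\frac{R(\mathbf b)}{\epsilon^2}+\sum_{j=1}^N|C_j(\mathbf b)|^2<4|\Delta_1(\mathbf b)|^2, \tag{3.4}$$

because the left-hand side has mean value at most $2\cdot N!$ and the right-hand side has mean value $4\cdot N!$. (If $\epsilon=0$, then $R\equiv0$, and we omit the first term.) For this $\mathbf b$ we have $\Delta_1(\mathbf b)\ne0$, and the numbers $c_j:=C_j(\mathbf b)/\Delta_1(\mathbf b)$ satisfy (3.1). ■

**Proof of Theorem 2.1** The case $f=0$ is trivial, so by homogeneity we may assume that $\|f\|_{SF,s}=1$. Let

$$\Gamma_n:=\Big\{\mathbf k:|\hat f(\mathbf k)|>\frac1{n+1}\Big\},\qquad\tau_n:=\sum_{\mathbf k\notin\Gamma_n}|\hat f(\mathbf k)|,\qquad\delta_n:=\sqrt{\tau_n}+\frac1n.$$

The set $\Gamma_n$ has at most $n$ elements, and $0<\delta_n\le2$. Since the sets $\Gamma_n$ increase to the support of $\hat f$, we have $\delta_n\to0$. Moreover,

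$$\Big\|f(\mathbf x)-\sum_{\mathbf k\in\Gamma_n}\hat f(\mathbf k)e^{i\mathbf k\cdot\mathbf x}\Big\|_s^2=\sum_{\mathbf k\notin\Gamma_n}|\hat f(\mathbf k)|^2\le\frac{\tau_n}{n+1}\le\frac{\delta_n^2}{n+1}. \tag{3.5}$$

Take $b_j$ and $c_j$ from Lemma 3.1. Choose also a point $\beta$ with $|\phi(\beta)|\ge|\hat\phi(1)|$, which exists because the mean value of $|\phi|$ is at least $|\hat\phi(1)|$. Define

$$u_{\mathbf 0}(\mathbf x):=\frac{\phi(\mathbf 0\cdot\mathbf x+\beta)}{\phi(\beta)}=1,\qquad u_{\mathbf k}(\mathbf x):=\frac1{\hat\phi(1)}\sum_jc_j\phi(\mathbf k\cdot\mathbf x+b_j)\quad(\mathbf k\ne\mathbf 0).$$

For $\mathbf k\ne\mathbf 0$, the substitution $t=\mathbf k\cdot\mathbf x$ preserves the mean square of a periodic function, as one sees by integrating first in a variable that occurs in $\mathbf k\cdot\mathbf x$. Therefore,

$$\|e^{i\mathbf k\cdot\mathbf x}-u_{\mathbf k}(\mathbf x)\|_s\le\frac{2\epsilon_{N,1}(\phi)}{|\hat\phi(1)|},\qquad\mathbf k\in\mathbf Z^s. \tag{3.6}$$

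Let $g:=\operatorname{Re}\sum_{\mathbf k\in\Gamma_n}\hat f(\mathbf k)u_{\mathbf k}$. Since $\phi$ is real, taking the real part affects only the coefficients, and $g\in\Pi_{\phi,nN,s}$. Since $f$ is real, it does not increase the error. Thus (2.5) follows from (3.5), (3.6), and the triangle inequality.

Finally, the squared moduli of the coefficients of each $u_{\mathbf k}$ sum to at most $4/|\hat\phi(1)|^2$. Multiplying by $|\hat f(\mathbf k)|^2$ and summing over $\Gamma_n$ gives (2.6). ■

The proof of the theorem is now complete. For the supplement we use the mean value of a Gram determinant, a classical computation that also underlies volume sampling (see [10, Section 2]).

**Proof of Proposition 2.2** It suffices to find $2N$ pairs $(b_j,c_j)$ with

$$\Big\|\hat\phi(1)e^{it}-\sum_{j=1}^{2N}c_j\phi(t+b_j)\Big\|_1\le\sqrt2\,\epsilon_{N,1}(\phi),\qquad\sum_{j=1}^{2N}|c_j|\le\sqrt2, \tag{3.7}$$

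and to use them in the preceding proof. Indeed, the moduli of the coefficients of each $u_{\mathbf k}$ then sum to at most $\sqrt2/|\hat\phi(1)|$. As before, we may assume that $1\in\Lambda$.

For $\mathbf b\in Q^{2N}$, put $\mathbf v_k:=(e^{ikb_j})_{j=1}^{2N}$. By the Cauchy–Binet formula, the Gram determinant of $m$ such vectors with distinct indices $k$ is the sum of the squared moduli of $\binom{2N}{m}$ minors. Each summand has mean value $m!$, as in Lemma 3.1. The Gram determinant therefore has mean value $(2N)!/(2N-m)!$.

Let $G$ and $G'$ be the Gram determinants for $\Lambda$ and $\Lambda\setminus\{1\}$, an empty determinant being $1$. The mean value of $G$ is $N+1$ times that of $G'$, so $G>NG'\ge0$ for some $\mathbf b$. For this $\mathbf b$, the vectors $\mathbf v_k$, $k\in\Lambda$, are linearly independent. The component $\mathbf r$ of $\mathbf v_1$ orthogonal to the others has squared Euclidean length $|\mathbf r|^2=G/G'>N$.

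Put $c_j:=\overline{r_j}/|\mathbf r|^2$. Then $\sum_j|c_j|\le\sqrt{2N}/|\mathbf r|\le\sqrt2$. The multiplier $\sum_jc_je^{ikb_j}$ equals $1$ at $k=1$, vanishes on the rest of $\Lambda$, and has modulus at most $\sqrt2$ for every $k$. Parseval's identity and (2.4) now give (3.7). ■

## 4. Conclusions

We have proved the dimension-independent bound of Mhaskar and Micchelli, including the decay of $\delta_n$ and the boundedness of the coefficients, by averaging the determinant (3.2) over its thresholds. The determinant cancels the unwanted large harmonics of the activation function exactly, wherever they lie. Counting its terms controls both the remaining harmonics and the coefficients. The argument uses $N$ neurons for each exponential in place of $2N$.
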